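# A 1/k Barrier for Robust Convex Clustering with Fixed, Feature-Symmetric Penalties

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robust convex clustering absorbs outlier features into a group sparse component. We ask how many such features could be tolerated after redesigning both its loss and its penalty. The task is exact recovery of $k$ equal clusters, separated in every feature, under worst-case noise of a prescribed size that vanishes relative to their separation. We allow every convex penalty that is independent of the data and symmetric in the features. The loss is a sum over features of one convex function that is symmetric in the points, and is either differentiable or a function of the residual. We prove that no such program tolerates more than a $1/k$ fraction of outlier features, although a non-convex voting rule tolerates nearly one half. A Huber program asymptotically reaches $1/(2k+1)$, and the constant $1/k$ is asymptotically exact for the centers used in our proof. For the group sparse component itself, we show that under every fixed convex penalty the tolerated fraction is $O(\sqrt{\log(nd)/n})$ for $n$ randomly ordered Gaussian points with $d=e^{o(n)}$ features of bounded signal-to-noise ratio. Finally, for bounded clean features, we construct a convex penalty with which the same component approaches one half when the total noise of each feature is small compared with its gaps.**

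## I. Introduction

Clustering groups objects by their features, and in high dimensions some of the features are usually unreliable. A failed sensor or a defective assay corrupts one coordinate of every object. Discarding a few objects does not repair this kind of damage.

Convex clustering [5], [6], [11] fits a center to each point and fuses the centers with a convex penalty. To protect it against outlier features, Wang, Gong, Chang, Huang and Zhou [15] introduced robust convex clustering (RCC), which adds a row sparse *robust component* to the fit. They bounded the error in the sum of the two components and reported improved clusters in experiments. Their bound does not say how many outlier features can be present before the clusters are lost.

An answer for RCC alone would leave many remedies open. One could change the fusion norm or the loss, add a low-rank penalty, or design a new regularizer. To know how far the approach can be improved, we need a bound that covers these choices simultaneously.

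In this paper we prove such a bound. Suppose that the same convex loss, symmetric in the points and satisfying a mild regularity condition, is applied to every feature. Suppose also that the convex penalty is fixed in advance and treats the features alike. Then exact recovery of $k$ equal clusters under small worst-case noise fails once more than a $1/k$ fraction of the features are outliers. The penalty need not be pairwise, a norm, or efficiently computable. The bound is asymptotically tight within a factor $2+1/k$.

The outlier features in the proof are clean features whose entries have been permuted inside the clusters. This leaves the objective unchanged at every correctly clustered matrix, so a successful program cannot change its solution. The subdifferential of the penalty must then absorb all these corruptions, and convexity leaves too little room to do so between each of the $k-1$ pairs of consecutive clusters.

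For the robust component of RCC, rotations can replace permutations. This gives a bound that vanishes with the sample size under Gaussian noise, and needs no symmetry of the penalty. We complement it with a convex penalty that reaches nearly one half on bounded features with sufficiently small noise.

Section II reviews earlier work. Section III defines the programs, the data model and the new penalty. Section IV states the results, Section V gives an example with the exact constant, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

### A. Convex clustering

Panahi *et al.* [10] and Sun, Toh and Yuan [13] gave conditions for exact recovery with the squared loss. Our Theorem 2 adapts the comparison of within-cluster and between-cluster forces behind such results. On the negative side, Nguyen and Mamitsuka [8] and Dunlap and Mourrat [4] found data that sum-of-norms clustering cannot separate. Those results concern one objective and have no outlier features.

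### B. Robustness and feature selection

Liu, Sun and Tan [7] used an entrywise Huber loss. With uniform weights and suitable tuning, their centers stay bounded until about half of the *points* are replaced. That notion of breakdown concerns neither outlier features nor the correctness of the partition. De *et al.* [3] obtained robustness from a non-convex median-of-means objective. Sparse convex clustering [14] places a group penalty on the features of the center matrix, and outlier pursuit [16] pairs a group sparse component with the nuclear norm.

Our penalty in Section III-C borrows the group term of [14] and the minimax concave function of Zhang [17]. It also uses the classical idea of offsetting a concave term by curvature elsewhere in the objective [1].

### C. Barriers for convex methods

Celentano and Montanari [2] proved lower bounds over broad classes of convex penalties in regression. In classification, consistent convex surrogates for $k$ labels need $k-1$ dimensions [12], and Nueve *et al.* [9] studied the label noise tolerated by lower-dimensional embeddings. The intervals in Section V are a one-dimensional analogue of their shrunken polytopes. To our knowledge, no bound on outlier features covering general convex losses and penalties was known for clustering.

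## III. Convex Programs for Robust Clustering

### A. The class of programs

For $X\in\mathbb R^{d\times n}$, let $X_i$ denote column $i$ (a point) and $X^f$ row $f$ (a feature). Unmarked norms are Euclidean. RCC solves

$$\min_{P,Q}\ \tfrac12\|X-P-Q\|_F^2+\alpha\sum_{i<j}w_{ij}\|P_i-P_j\|_q+\beta\|Q\|_{2,1},\tag{1}$$

where $\|Q\|_{2,1}=\sum_f\|Q^f\|$. Minimizing over $Q$ leaves the *group Huber loss* $H_\beta(\|X^f-P^f\|)$ for each feature. Here $H_\beta(t)=t^2/2$ for $|t|\le\beta$, and $H_\beta(t)=\beta|t|-\beta^2/2$ otherwise. Thus RCC has the form

$$\min_P\ F_X(P):=\sum_{f=1}^d\ell(X^f,P^f)+R(P).\tag{2}$$

A *penalty* is any proper convex function $R:\mathbb R^{d\times n}\to\mathbb R\cup\{+\infty\}$ that does not depend on $X$. It is *feature symmetric* if permuting the rows of $P$ leaves it unchanged.

A loss $\ell(x,p)$ is *admissible* if it is finite and convex in $p$, is unchanged when the same permutation is applied to $x$ and $p$, and satisfies at least one of the following:

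- **(L1)** It is differentiable in $p$, with arbitrary dependence on $x$.
- **(L2)** It equals $\rho(x-p)$ for a convex, possibly nonsmooth, function $\rho$.

These conditions cover RCC with any $q\ge1$ and any fixed nonnegative weights. They also cover entrywise Huber and $\ell_1$ losses, unweighted group penalties, and nuclear norm penalties. Under (L1), each feature may first be standardized, truncated or replaced by its midranks.

The program *recovers* a partition $\pi$ from $X$ if $F_X$ has a minimizer, and every minimizer satisfies $P_i=P_j$ exactly when $i$ and $j$ share a cluster of $\pi$.

### B. The data model

Let $n=km$ and $0\le s\le d$. We consider the matrices

$$X=P^*+Q^*+E\tag{3}$$

with the following properties.

1. The columns of $P^*$ form $k$ clusters of $m$ points, in any order. Any two of the centers $\mu_1,\dots,\mu_k$ differ by at least $\delta>0$ in every feature.
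2. Every column of $E$ has norm at most $r$.
3. At most $s$ rows of $Q^*$ are nonzero. These are the *outlier* features, and the rest are *clean*.

A method *tolerates* $s$ outlier features if it recovers the partition of $P^*$ from every such $X$. It may be designed with knowledge of $k,m,d,\delta,r$ and $s$.

Without convexity this task is easy. Link two points if they differ by less than $\delta/2$ in more than half of the features. Since $\|E_i-E_j\|\le2r$, their noise differs by $\delta/2$ or more in at most $16r^2/\delta^2$ features. This *voting rule* therefore succeeds whenever

$$s<d/2-16r^2/\delta^2.\tag{4}$$

For $k,m\ge2$, no method tolerates $s\ge d/2$, since the rows could then be divided between two different partitions.

### C. A matching penalty

Fix $s$ and $0<\tau\le1/2$, and put $\gamma=\sqrt{1-\tau^2}$ and $\theta=16\tau$. For $u\in\mathbb R^n$ and $t\in[0,1]$ define

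$$\varphi_{ij}(u,t)=\theta t|u_i-u_j|-\frac{t^2(u_i-u_j)^2}{2\|u\|},\qquad \varphi_{ij}(0,t)=0.$$

Let $\psi_{ij}(U)$ be the maximum of $\sum_f\varphi_{ij}(U^f,t_f)$ over all $t\in[0,1]^d$ with at most $s$ coordinates different from $1$. Set

$$R_0(U)=\gamma\|U\|_{2,1}+\frac14\max_M\sum_{\{i,j\}\in M}\psi_{ij}(U)\tag{5}$$

if all rows of $U$ have norm at most $1$, and $R_0(U)=+\infty$ otherwise. The maximum is over all matchings of the points, including the empty one. The *matching penalty* is $R(P)=R_0(P+3J/\sqrt n)$, where $J$ is the all-ones matrix.

A pair is charged if it differs in only a few features, and is free if it differs clearly in most of them. The penalty can be evaluated by sorting and one maximum weight matching.

## IV. Theoretical Analysis

Our main result applies to all admissible losses and feature symmetric penalties at once.

**Theorem 1.** *Let $k\ge2$, $m\ge k(k-1)$ and*

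$$r\ge r_0:=k\delta\sqrt{\left\lceil \frac{d(k-1)}{m-1}\right\rceil}.$$

*If a program (2) with an admissible loss and a feature symmetric penalty tolerates $s$ outlier features, then $s\le d/k$. This holds even if the centers are known to be $\delta\mathbf 1,2\delta\mathbf 1,\dots,k\delta\mathbf 1$.*

Entrywise Huber clustering with a suitable fusion norm comes close to this bound.

**Theorem 2.** *Suppose that $(2k+1)s<d-4(k+1)r\sqrt d/\delta$. Then there are $\alpha>0$ and $1<q<\infty$ such that the program with*

$$\ell(x,p)=\sum_iH_{\delta/2}(x_i-p_i),\qquad R(P)=\alpha\sum_{i<j}\|P_i-P_j\|_q$$

*tolerates $s$ outlier features.*

Fix $k$, take $r=r_0$, and let $m,d\to\infty$ at any relative rate. The ratio of the noise radius $r$ to the separation $\delta\sqrt d$ tends to zero. The best fraction $\varepsilon^*$ tolerated by the programs of Theorem 1 then satisfies

$$\frac1{2k+1}-o(1)\le\varepsilon^*\le\frac1k,$$

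whereas the voting rule tolerates $1/2-o(1)$.

For the robust component of RCC there is a second barrier. It applies to individual data sets and to all penalties. Let $V_\pi\subset\mathbb R^n$ be the space of rows that are constant on the clusters of $\pi$.

**Theorem 3.** *Take the group Huber loss with any $\beta>0$, and any penalty. Let $X$ be a matrix and $\pi$ a partition containing clusters $C_a,C_b$ of at least two points each. Suppose that every row of $X$ has distance at least $\tau>0$ from $V_\pi$, and that*

$$|X_{fi}-X_{fj}|\le B\quad\text{for all } f,\ i\in C_a,\ j\in C_b.$$

*Let $4Bd/\tau<s\le d$, and put the points in uniformly random order. With probability at least $1-1/(|C_b|+1)$, some change of at most $s$ features makes the program fail to recover the partition.*

Suppose that the noise is i.i.d. $\mathcal N(0,\sigma^2)$, that there are at most $n/2$ clusters, and that $\log d=o(n)$. Gaussian and chi-squared tail bounds show that, with probability tending to one, we may take $\tau=\sigma\sqrt n/2$ and $B=\|\mu_a-\mu_b\|_\infty+4\sigma\sqrt{\log(nd)}$. Theorem 3 then applies as soon as

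$$\frac sd>\frac{8\|\mu_a-\mu_b\|_\infty/\sigma+32\sqrt{\log(nd)}}{\sqrt n}.$$

At bounded signal-to-noise ratio, no fixed convex replacement for the fusion term in (1) tolerates a constant fraction of outlier features.

Both barriers depend on the presence of noise.

**Theorem 4.** *The matching penalty is convex and feature symmetric. Let $X=P^*+Q^*+E$, where $P^*$ has any number of clusters of any sizes, with centers differing by at least $\delta$ in every feature. Suppose that the rows of $P^*+E$ have norm at most $1$, the rows of $E$ have norm at most $\tau\in(0,1/2]$, and $Q^*$ has at most $s$ nonzero rows, where*

$$s\le\frac d2\left(1-\Big(\frac{130\tau}{\delta}\Big)^2\right).$$

*Then the group Huber loss with $\beta=1$ and the matching penalty recover the partition of $P^*$.*

Any known bound on the row norms can be reduced to $1$ by rescaling. Hence the noise assumption in Theorem 1 cannot be removed.

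Theorems 3 and 4 also locate the transition for the group sparse component. If two centers differ by exactly $\delta$ in each feature, and the noise entries are $\pm\tau/\sqrt n$ with zero sum in each cluster, Theorem 3 limits the fraction to $4\delta/\tau+8/\sqrt n$. For large $n$, the requirement $\tau=O(\delta)$ is therefore necessary for tolerating a constant fraction.

## V. An Example with the Exact Constant

For the known centers of Theorem 1, the constant $1/k$ is asymptotically attained. Take $\delta=1$ and suppose that $\varepsilon:=(s+4r^2)/d<1/k$.

Let $\kappa$ round each entry to the nearest of $1,\dots,k$, and use the admissible loss $\ell(x,p)=\frac12\|\kappa(x)-p\|^2$. Define

$$v_a=1+(a-1)(1-\varepsilon k),\qquad \chi(t)=\varepsilon(k-1)\sum_{a=1}^k(t-v_a)_+.$$

Let $R(P)=d\sum_i\chi(p_i)$ if all rows of $P$ equal one row $p$, and $R(P)=+\infty$ otherwise. The solution is determined by $\bar x_i\in p_i+\partial\chi(p_i)$, where $\bar x_i$ is the mean of the rounded entries of point $i$.

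A point of cluster $a$ has at most $\varepsilon d$ wrongly rounded entries. Therefore

$$\bar x_i\in[\,a-\varepsilon(a-1),\ a+\varepsilon(k-a)\,]=v_a+\partial\chi(v_a).$$

Thus $p_i=v_a$, and the $v_a$ are distinct. For these centers the program tolerates every $s<d/k-4r^2$. At $r=r_0$ this is $(1/k-o(1))d$.

## VI. Conclusion

Among programs with an admissible loss and a fixed, feature symmetric convex penalty, the best worst-case tolerance to outlier features in our model is of order $1/k$. The group sparse component of RCC is limited further by the total noise in a feature, yet it supports nearly optimal tolerance when that noise is small.

The lower bounds concern exact recovery by programs of the form (2). They do not cover weights computed from the data, and they cannot, since such weights could encode the output of the voting rule. Gaussian kernel weights with fixed tuning parameters do not help, however. One outlier feature with widely spaced values makes all of them negligible, and (1) then returns singletons.

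We have not determined the exact constant between $1/(2k+1)$ and $1/k$ for unknown centers. We also do not know whether Theorem 1 holds without feature symmetry.

## References

[1] A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

[2] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Annals of Statistics*, 50(1), 2022.

[3] S. De, K. Chowdhury, B. Mandal, S. Ghosh, S. Das, D. Paul, and S. Chakraborty. Convex clustering redefined: Robust learning with the median of means estimator. arXiv:2511.14784, 2025.

[4] A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. arXiv:2104.13753, 2021.

[5] T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. In *ICML*, 2011.

[6] F. Lindsten, H. Ohlsson, and L. Ljung. Clustering using sum-of-norms regularization. In *IEEE Statistical Signal Processing Workshop*, 2011.

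[7] C. Liu, Q. Sun, and K. M. Tan. Robust convex clustering: How does the fusion penalty enhance robustness? arXiv:1906.09581, 2019. Later retitled *Resistant convex clustering*.

[8] C. H. Nguyen and H. Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

[9] E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.

[10] A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In *ICML*, 2017.

[11] K. Pelckmans, J. De Brabanter, J. Suykens, and B. De Moor. Convex clustering shrinkage. In *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

[12] H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.

[13] D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *JMLR*, 22, 2021.

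[14] B. Wang, Y. Zhang, W. W. Sun, and Y. Fang. Sparse convex clustering. *Journal of Computational and Graphical Statistics*, 27, 2018.

[15] Q. Wang, P. Gong, S. Chang, T. S. Huang, and J. Zhou. Robust convex clustering analysis. In *ICDM*, 2016.

[16] H. Xu, C. Caramanis, and S. Sanghavi. Robust PCA via outlier pursuit. *IEEE Transactions on Information Theory*, 58(5), 2012.

[17] C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 38(2), 2010.

## Appendix

We write $\Pi$ for the orthogonal projection onto $V_\pi$, and $x_\perp=x-\Pi x$. For a differentiable loss, let $G(X,P)$ be the matrix with rows $-\nabla_p\ell(X^f,P^f)$. Then $P$ minimizes $F_X$ if and only if $G(X,P)\in\partial R(P)$. A *labeling* is a map $z:\{1,\dots,n\}\to\{1,\dots,k\}$ with the prescribed cluster sizes.

### A. Three lemmas

**Lemma 1.** *Suppose that a program recovers $\pi$ from both $Y$ and $Y'$, and that $\ell(Y^f,\cdot)=\ell(Y'^f,\cdot)$ on $V_\pi$ for every $f$. Then $F_Y$ and $F_{Y'}$ have the same minimizers.*

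*Proof.* Both sets equal the set of minimizers of the common restriction to matrices with rows in $V_\pi$. □

**Lemma 2.** *Let the loss be admissible and differentiable, and let right multiplication by $T$ exchange columns $i$ and $j$. Suppose that $P$ minimizes $F_Y$ and $P'T$ minimizes $F_{Y'T}$. Then $G=G(Y,P)$ and $G'=G(Y',P')$ satisfy*

$$\langle G-G',P-P'\rangle+\langle G_i-G_j,P'_i-P'_j\rangle+\langle G'_i-G'_j,P_i-P_j\rangle\ge0.\tag{6}$$

*Proof.* By the symmetry of the loss, $G(Y'T,P'T)=G'T$. Monotonicity of $\partial R$ gives $\langle G-G'T,P-P'T\rangle\ge0$. Expanding this product gives (6). □

**Lemma 3.** *Let $a\ne b$, and let cluster $b$ have size $m_b$. Any set containing more than a $1/(m_b+1)$ fraction of all labelings has two members that differ by exchanging a point of cluster $a$ with a point of cluster $b$.*

*Proof.* Choose a labeling uniformly, and then a uniform point $i$ of its cluster $a$. Take this labeling together with the $m_b$ labelings obtained by exchanging $i$ with a point of cluster $b$. Any two of these differ by one exchange between $a$ and $b$. By symmetry, all labelings are equally likely to occur among them. Hence the expected number that lie in the given set exceeds $1$. □

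### B. Proof of Theorem 1

Rescale so that $\delta=1$. Suppose that the program tolerates some $s>d/k$ for the centers $\mathbf 1,\dots,k\mathbf 1$.

**Step 1: the instances.** Call a row *$z$-typical* if, on each cluster $a$ of $z$, it takes every value $c\in\{1,\dots,k\}\setminus\{a\}$ exactly once and takes the value $a$ elsewhere. Since $m\ge k$, every value occurs in every cluster.

Fix points $i,j$ in different clusters. Reserve one point in each cluster, including $i$ and $j$. In each cluster, deal the $d(k-1)$ wrong entries, row after row, cyclically to the $m-1$ unreserved points. Since $m-1\ge k-1$, this produces a matrix with $z$-typical rows. The reserved points equal their centers. Every other point has at most $\lceil d(k-1)/(m-1)\rceil$ wrong entries, each off by at most $k-1$. Its noise therefore has norm strictly less than $r$.

Given values $c,c'$, permute each of the first $s$ rows within the clusters so that its entries at $i$ and $j$ become $c$ and $c'$. Call the result a *$z$-instance*. Its rows are $z$-typical, and it belongs to model (3) with labeling $z$.

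We use only these matrices and the noiseless matrices whose rows all equal one labeling. They form a finite family.

**Step 2: reduction to a differentiable loss.** In case (L2), replace $\rho$ by its Moreau envelope

$$\rho_\lambda(y)=\min_w\ \rho(y-w)+\|w\|^2/(2\lambda),$$

which is convex, symmetric and differentiable.

The function $\Phi(X)=\inf_PF_X(P)$ is convex, is nowhere $+\infty$, and is finite on the model. It is therefore finite everywhere. For $Y$ in our family, let $W_\lambda$ be the unique minimizer of $\Phi(Y-W)+\|W\|_F^2/(2\lambda)$. Then $W_\lambda\to0$ as $\lambda\to0$.

Minimizing jointly over $(P,W)$ shows that the minimizers of the smoothed program at $Y$ are exactly those of the original program at $Y-W_\lambda$. The noise bound in Step 1 is strict, so for small $\lambda$ the matrix $Y-W_\lambda$ belongs to the model with the same labeling. One $\lambda$ works for the whole finite family. We may thus assume (L1).

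**Step 3: a common solution.** Fix $z$. Any two $z$-typical rows differ by a permutation within clusters, and such a permutation fixes $V_z$ pointwise. So all $z$-typical rows have the same loss on $V_z$. By Lemma 1, all $z$-instances have the same minimizers.

The restricted objective is convex and invariant under row permutations. Averaging over these permutations gives a minimizer $P^z$ whose rows all equal one row $p$. Its values $p_1,\dots,p_k$ on the clusters are distinct, because every minimizer has the correct partition.

By the symmetry of the loss, there is a function $g$ such that

$$G(Y,P^z)_{fi}=g(Y_{fi},z(i))$$

for every matrix $Y$ with $z$-typical rows. Moreover,

$$p_a<p_b\quad\Longrightarrow\quad g(c,a)\ge g(c,b)\ \text{ for every }c.\tag{7}$$

To see this, take a $z$-typical row $x$, and let $T$ exchange two entries of value $c$ in clusters $a$ and $b$. Then $xT=x$, so convexity gives

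$$0=\ell(x,pT)-\ell(x,p)\ge-(g(c,a)-g(c,b))(p_b-p_a).$$

For the instance of Step 1 with $z(i)=a$ and $z(j)=b$, the sum $\sum_f(G_{fj}-G_{fi})$ equals

$$\Lambda(a,b;c,c'):=(d-s)\big(g(b,b)-g(a,a)\big)+s\big(g(c',b)-g(c,a)\big).$$

**Step 4: some pair has $p_a<p_b$ and $\Lambda(a,b;c,c')<0$.** Suppose not. For this step only, rename the clusters and their values together so that $p_1<\dots<p_k$, and write $g_a=g(a,a)$.

Taking $c=a$ and $c'=b$ shows that $g_1\le\dots\le g_k$. Taking $b=a+1$, $c=k$, $c'=1$ and using (7) gives

$$(d-s)(g_{a+1}-g_a)\ge s\big(g(k,a)-g(1,a+1)\big)\ge s(g_k-g_1).$$

Summing over $a=1,\dots,k-1$ yields

$$(d-sk)(g_k-g_1)\ge0.$$

Since $s>d/k$, all $g_a$ equal one number $\bar g$.

Now $\Lambda(a,k;c,k)\ge0$ gives $g(c,a)\le\bar g$ for $a<k$, and (7) gives $g(c,k)\le g(c,c)=\bar g$. Likewise, $\Lambda(1,b;1,c)\ge0$ gives $g(c,b)\ge\bar g$ for $b>1$, and (7) gives $g(c,1)\ge\bar g$. Hence $g$ is constant.

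Consequently $G(Y,P^z)$ is the same element of $\partial R(P^z)$ for all matrices $Y$ with $z$-typical rows. So $P^z$ is a minimizer for each of them. Take the matrix whose rows all equal one $z$-typical row $x$. Each value occurs exactly $m$ times in $x$, so this is a noiseless member of the model with labeling $x$. Its partition differs from that of $z$, which is a contradiction.

**Step 5: comparing two labelings.** Color each labeling by a pair $(a,b)$ supplied by Step 4. Some color covers a fraction at least $1/(k(k-1))>1/(m+1)$. By Lemma 3, two labelings $z,z'$ of that color differ by the exchange $T$ of points $i,j$ with $z(i)=a$ and $z(j)=b$.

Choose a $z$-instance $Y$ at $(i,j)$ and a $z'$-instance $Y'T$ at $(j,i)$, each with $\Lambda<0$. Apply Lemma 2 with $P=P^z$ and $P'=P^{z'}T$.

Both $Y$ and $Y'$ have $z$-typical rows, and both $P$ and $P'$ have rows in $V_z$. The projections of $-G$ and $-G'$ onto such matrices are thus gradients of the same convex function. Hence the first term of (6) is nonpositive. Each of the other two terms is a negative $\Lambda$ times a positive gap $p_b-p_a$ of the other solution. This contradicts (6). □

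### C. Proof of Theorem 2

Put $\beta=\delta/2$ and $e=r\sqrt d$, so that $\|E_i\|_1\le e$. The hypothesis says that $k(2\beta s+2e)+2e<\beta(d-s)$. We can therefore choose $\alpha$, and then a large finite $q$, such that

$$2\beta s+2e<\alpha m,\qquad \alpha mkd^{1/q}+2e<\beta(d-s).\tag{8}$$

The objective is coercive. At any minimizer $P$, the matrix $G$ is $X-P$ clipped entrywise to $[-\beta,\beta]$. It satisfies $G_i=\alpha\sum_{j\ne i}\zeta_{ij}$, where $\zeta_{ij}=-\zeta_{ji}$ is a subgradient of $\|\cdot\|_q$ at $P_i-P_j$. In particular $\|\zeta_{ij}\|_1\le d^{1/q}$.

*No cluster is split.* Let $C$ be a true cluster. For $i,j\in C$ and $l\notin C$, monotonicity gives $\langle\zeta_{il}-\zeta_{jl},P_i-P_j\rangle\ge0$. The vectors $\sum_{l\in C\setminus\{i\}}\zeta_{il}$ sum to zero over $i\in C$. It follows that

$$\sum_{i<j\in C}\langle G_i-G_j,P_i-P_j\rangle\ge\alpha m\sum_{i<j\in C}\|P_i-P_j\|_q.$$

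Clipping is nondecreasing and $1$-Lipschitz. So a clean feature contributes at most $|E_{fi}-E_{fj}|\,|P_{fi}-P_{fj}|$ to the inner product for the pair $i,j$. An outlier feature contributes at most $2\beta|P_{fi}-P_{fj}|$. Each inner product is thus at most $(2\beta s+2e)\|P_i-P_j\|_q$. By (8), $P$ is constant on $C$.

*No clusters are merged.* Suppose that exactly $t\ge2$ clusters have the fitted value $v$. The norm is differentiable away from zero, so the remaining points contribute the same vector $u$ to $G_i$ for every $i$ in these clusters. We have $\|u\|_1\le\alpha m(k-t)d^{1/q}$.

Average $G_i$ over one of these clusters $a$. The terms internal to $a$ cancel, and removing the noise changes the average by at most $e$ in $\ell_1$ norm. On the clean features we obtain

$$\operatorname{clip}(\mu_a-v)=u+w_a,\qquad\|w_a\|_1\le\alpha m(t-1)d^{1/q}+e.$$

In each clean feature $f$, at least $t-1$ of the $t$ centers are at distance at least $\beta$ from $v_f$. Hence $(t-1)\beta\le(t-1)|u_f|+\sum_a|w_{af}|$. Summing over clean features and dividing by $t-1$ gives $\beta(d-s)\le\alpha mkd^{1/q}+2e$, contrary to (8). □

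### D. Proof of Theorem 3

Call an ordering of the points *safe* if the program recovers the partition after every change of at most $s$ features. Suppose that more than a $1/(|C_b|+1)$ fraction of the orderings are safe. Then so large a fraction of the labelings also arise from a safe ordering.

By Lemma 3, there are safely ordered data matrices $Y$ and $Y'T$ whose labelings differ by the exchange $T$ of $i\in C_a$ and $j\in C_b$. Here and below, $\pi$ refers to the ordering of $Y$. The matrix $Y'$ is obtained from $Y$ by permuting columns within clusters. Let $P$ and $P'T$ be minimizers for $Y$ and $Y'T$.

Fix a feature $f$, with rows $x,x',p,p'$ in $Y,Y',P,P'$. We have $\Pi x=\Pi x'$ and $\|x_\perp\|=\|x'_\perp\|$. The loss on $V_\pi$ depends only on these two quantities.

Write $\Delta y=y_i-y_j$ for any row $y$, and define

$$c=\frac{\beta}{\max(\beta,\|x-p\|)},\qquad c'=\frac{\beta}{\max(\beta,\|x-p'\|)},\qquad w_f=c|\Delta p'|+c'|\Delta p|.$$

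Let $g=c(x-p)$ and $g'=c'(x-p')$. Put $D=\Delta(\Pi x)$, $u=c(D-\Delta p)$ and $u'=c'(D-\Delta p')$. Note that $|D|\le B$. Feature $f$ contributes

$$\Gamma_f+c\,(\Delta x_\perp)\,\Delta p'+c'(\Delta x'_\perp)\,\Delta p\tag{9}$$

to (6), where $\Gamma_f=\langle g-g',p-p'\rangle+u\Delta p'+u'\Delta p$.

We claim that $\Gamma_f\le2Bw_f$. With $K=1/c+1/c'$, the identity $p'-p=g/c-g'/c'$ gives

$$-\langle g-g',p-p'\rangle=\frac K2\|g-g'\|^2+\frac12\Big(\frac1c-\frac1{c'}\Big)\big(\|g\|^2-\|g'\|^2\big).$$

The last term is nonnegative, since $c<c'$ forces $\|g\|=\beta\ge\|g'\|$, and symmetrically. The values of $\Pi(g-g')$ on $C_a$ and $C_b$ differ by $u-u'$. Both clusters have at least two points, so $\|g-g'\|^2\ge(u-u')^2$. Therefore

$$\Gamma_f\le D(u+u')-\frac K2(u^2+u'^2)\le\frac{D^2}K\le B^2\min(c,c').$$

If $|\Delta p|\ge B$ or $|\Delta p'|\ge B$, this is at most $Bw_f$. Otherwise $|u|\le2Bc$ and $|u'|\le2Bc'$, so $\Gamma_f\le u\Delta p'+u'\Delta p\le2Bw_f$. This proves the claim.

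Since $|\Delta x_\perp|,|\Delta x'_\perp|\le2B$, expression (9) is at most $4Bw_f$ for an unchanged feature.

Let $S$ consist of $s$ features with the largest $w_f$. Let $v$ be the unit vector in the direction $(e_i-e_j)_\perp$, where $e_i,e_j$ are standard basis vectors. Then

$$\Delta v=\sqrt{2-1/|C_a|-1/|C_b|}\ge1.$$

For $f\in S$, replace each of $x_\perp$ and $x'_\perp$ by $\pm\|x_\perp\|v$. Choose the two signs so that the last two terms of (9) sum to at most $-\tau w_f$.

The restricted losses do not change. By safety and Lemma 1, $P$ and $P'T$ remain minimizers, and $c,c',w_f,\Gamma_f$ are unchanged. Lemma 2 now gives

$$0\le4B\sum_fw_f-\tau\sum_{f\in S}w_f\le\Big(4B-\frac{\tau s}d\Big)\sum_fw_f.$$

Since $P_i\ne P_j$, we have $\sum_fw_f>0$. Hence $s\le4Bd/\tau$, a contradiction. □

### E. Proof of Theorem 4

**Step 1: convexity.** Feature symmetry is immediate. Fix a matching and the parameters $t$ of all its pairs. The contribution of a row $u$ to (5) is then a convex function plus

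$$\gamma\|u\|-\frac{u^\top Au}{4\|u\|},\qquad A=\tfrac12\sum_{\{i,j\}\in M}t_{ij}^2(e_i-e_j)(e_i-e_j)^\top.$$

The pairs are disjoint, so $0\preceq A\preceq I$.

This function is positively homogeneous, so its Hessian at $u\neq0$ annihilates $u$. At a unit vector $u$, its second derivative along a unit vector $v\perp u$ is

$$\gamma-\tfrac14\big(2v^\top Av-u^\top Au\big)\ge\gamma-\tfrac12>0.$$

It is therefore convex on lines avoiding the origin, and everywhere by continuity. Thus $R_0$ is a maximum of convex functions on a convex set.

**Step 2: a candidate.** Work with $Y=X+3J/\sqrt n$ and $U=P+3J/\sqrt n$. Let $N(u)=\gamma\|u\|$ on the unit ball and $N(u)=+\infty$ outside it. For each row $y$ of $Y$, let $\hat u$ solve

$$\min_{u\in V_\pi}\ H_1(\|y-u\|)+N(u),\tag{10}$$

and let $\hat U$ have these rows.

A clean row satisfies $2\le\|\Pi y\|\le4$ and $\|y_\perp\|\le\tau$. Among rows of $V_\pi$ with norm $t\le1$, the unique best choice is $t\,\Pi y/\|\Pi y\|$. The derivative of (10) in $t$ is at most $\gamma-(1+\tau^2)^{-1/2}<0$. Hence the unique solution is $\hat u=\Pi y/\|\Pi y\|$.

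Put $\lambda=\sqrt{d/(d-2s)}\ge1$, so that $\delta\ge130\tau\lambda$. For $i,j$ in different clusters, every clean row has

$$|\hat u_i-\hat u_j|\ge(\delta-2\tau)/4\ge\theta+\theta\lambda.\tag{11}$$

For such a row, $\varphi_{ij}(\hat u,1)\le\theta^2/2-\theta^2\lambda^2/2$. Every term $\varphi_{ij}(\hat u,t)$ is at most $\theta^2/2$, and at least $d-2s$ clean features have $t_f=1$. Thus $\psi_{ij}(\hat U)\le0$. Within a cluster $\psi_{ij}(\hat U)=0$. Consequently $R_0(\hat U)=\sum_fN(\hat U^f)$.

**Step 3: a separable lower bound.** Write $i\sim j$ for unordered pairs in a common cluster, and $m_{ij}$ for the size of that cluster. There is a random matching within clusters that contains each such pair with probability exactly $1/m_{ij}$. Indeed, take a uniform maximum matching of each cluster, and in clusters of even size delete each edge with probability $1/m_{ij}$.

Averaging over this matching gives $R_0(U)\ge\sum_fh_f(U^f)$, where

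$$h_f(u)=N(u)+\frac14\sum_{i\sim j}\frac1{m_{ij}}\times\begin{cases}\varphi_{ij}(u,1),&f\text{ clean},\\ \max_{0\le t\le1}\varphi_{ij}(u,t),&f\text{ an outlier}.\end{cases}$$

Each $h_f$ is convex by Step 1 and equals $N$ on $V_\pi$. The bound is an equality at $\hat U$.

**Step 4: optimality.** For each row let $g=(y-\hat u)/\max(1,\|y-\hat u\|)$, so that $\|g\|\le1$. We show that

$$h_f(u)\ge h_f(\hat u)+\langle g,u-\hat u\rangle,\quad\text{strictly if }u\notin V_\pi.\tag{12}$$

It suffices to consider $\|u\|\le1$. We use the identity

$$\langle x_\perp,v\rangle=\sum_{i\sim j}(x_i-x_j)(v_i-v_j)/m_{ij}.$$

Suppose first that $\hat u\ne0$. Optimality in (10) gives $\Pi g\in\partial N(\hat u)$. Hence $\|\Pi g\|\ge\gamma$ and $\|g_\perp\|\le\tau$. Put $v=u-\hat u$ and $L=\sum_{i\sim j}|v_i-v_j|/m_{ij}$. The directional derivative of $h_f$ at $\hat u$ along $v$ is at least $\langle\Pi g,v\rangle+4\tau L$. On the other hand, $\langle g_\perp,v\rangle\le\sqrt2\,\tau L$. Convexity gives (12).

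Suppose next that $\hat u=0$. Then $f$ is an outlier and $\|\Pi g\|\le\gamma$. By homogeneity take $\|u\|=1$, and put $\omega=\|u_\perp\|$. The case $\omega=0$ is immediate, so let $\omega>0$.

The numbers $\Delta_{ij}=|u_i-u_j|$, for $i\sim j$, satisfy $\Delta_{ij}\le\sqrt2\,\omega$ and $\sum_{i\sim j}\Delta_{ij}^2/m_{ij}=\omega^2$. The function $\min(t,\theta)/t^2$ is decreasing, so

$$\max_t\varphi_{ij}(u,t)\ge\frac\theta2\min(\Delta_{ij},\theta)\ge\frac{\theta\,\Delta_{ij}^2}{4\omega^2}\min(\sqrt2\,\omega,\theta).$$

Summing gives

$$h_f(u)\ge\gamma+\tau\min(\sqrt2\,\omega,16\tau).$$

With $a=\|\Pi g\|\le\gamma$, we have $\langle g,u\rangle\le a\sqrt{1-\omega^2}+\omega\sqrt{1-a^2}$. If $\omega\le\tau$, the right side increases in $a$ on $[0,\gamma]$, so it is at most $\gamma+\tau\omega$. If $\omega>\tau$, it is at most $1\le\gamma+\tau^2$. In both cases

$$\langle g,u\rangle\le\gamma+\tau\min(\omega,\tau)<h_f(u),$$

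which proves (12).

Finally, convexity of the loss gives $H_1(\|y-u\|)\ge H_1(\|y-\hat u\|)-\langle g,u-\hat u\rangle$. Add this to (12), sum over the rows, and use Step 3. It follows that $\hat U$ is a minimizer and that every minimizer has its rows in $V_\pi$. Those rows must then solve (10). Their clean rows therefore agree with those of $\hat U$, and by (11) they separate all the clusters. □
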